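# Bounds on the number of Pareto points needed in multi-objective mixed-integer convex optimization

Claude

*Autonomous unpublished manuscript*

We study how many solutions must be stored to approximate the Pareto front of a multiobjective mixed-integer convex problem, when only solutions with the same integer assignment may be interpolated. Let there be $d$ objectives with values in $[0,1]$ and $q$ integer assignments, and let $\epsilon$ be the additive error. We prove that $O_d(q^{1-1/d}\epsilon^{-(d-1)/2})$ points always suffice, without smoothness assumptions. For $q\le\epsilon^{-(d+2)/4}$ we construct problems that need $q^{d/(d+2)-o(1)}\epsilon^{-(d-1)/2}$ points, even if only the supported Pareto points are to be approximated. For supported points we prove a matching upper bound, so in this range $d/(d+2)$ is the exact exponent for every $d$. For the whole front, our bounds agree up to a constant factor when $d=2$ and leave a gap when $d\ge3$.

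## 1 Introduction

A multiobjective mixed-integer convex (MOMIC) problem has the form

$$\min\ f(u,b)=(f_1(u,b),\dots,f_d(u,b))\quad\text{s.t.}\quad u\in\mathcal X_C,\ b\in\mathcal X_I .$$

The $d\ge2$ objectives are convex, $\mathcal X_C$ is compact and convex, and $\mathcal X_I=\{b^1,\dots,b^q\}$ is a finite set of integer vectors. We scale the objectives so that all attainable values lie in $[0,1]^d$. Fixing $b=b^p$ leaves a convex problem, whose Pareto front is called a *patch*.

In practice the front is represented by finitely many solutions and their interpolants, for instance in the navigation method of Collicott et al. (2021). Interpolating within a patch preserves feasibility, while interpolating between patches in general does not. We ask how many solutions such a representation needs.

For one patch the worst case is of order $\epsilon^{-(d-1)/2}$, by the theorems of Dudley (1974) and Bronshteyn and Ivanov (1975). Alshahrani (2026) discusses algorithms attaining this order, and Diakonikolas and Yannakakis (2008) study representations in which all convex combinations are admitted. Without interpolation, the grid argument of Papadimitriou and Yannakakis (2000) gives $O(\epsilon^{-(d-1)})$ points.

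For two objectives, Diessel (2022) and Cabrera-Guerrero et al. (2021) approximate mixed-integer fronts by line segments. Eichfelder and Warnow (2021) enclose the front in boxes for any $d$. Lammel et al. (2023) apply Sandwiching to every patch and stop refining those parts that other patches dominate. Their Theorems 4.2 and 4.3 bound the error after $n$ steps, for large $n$, by a sum over all patches of terms of order $n^{-1/(d-1)}$, or $n^{-2/(d-1)}$ in the smooth case. These bounds do not measure what is gained by letting patches dominate one another.

Treating the patches separately takes $O(q\,\epsilon^{-(d-1)/2})$ points. A front assembled from $q$ spherical caps of radius $q^{-1/(d-1)}$ takes only about $\sqrt q\,\epsilon^{-(d-1)/2}$. We show that the worst case is always sublinear in $q$, and that the square root is the right answer only for two objectives.

Let $N_d(q,\epsilon)$ be the worst-case number of points needed for the whole front. Let $N_d^{\rm s}(q,\epsilon)\le N_d(q,\epsilon)$ be the number needed for the *supported* Pareto points, those that minimize a weighted sum of the objectives. For every $\eta>0$ we prove, up to factors depending only on $d$ and $\eta$,

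$$N_d(q,\epsilon)\lesssim q^{1-1/d}\,\epsilon^{-(d-1)/2},$$

$$q^{\frac d{d+2}-\eta}\,\epsilon^{-(d-1)/2}\ \lesssim\ N^{\rm s}_d(q,\epsilon)\ \lesssim\ q^{\frac d{d+2}+\eta}\,\epsilon^{-(d-1)/2}.$$

The lower bound requires $q\le\epsilon^{-(d+2)/4}$. The last upper bound extends to unsupported points at which the front has bounded concavity. The upper bounds count stored points, not the subproblems solved to find them.

The exponent $d/(d+2)$ comes from incidence geometry. Near a sharp ridge, a few points of a patch cover a thin slab of the front, and the slabs of different patches can miss each other's centres. In the plane this is the minimal distance problem, which was solved by Cohen et al. (2025) and Pohoata (2026). We adapt the method of the former for the upper bound and the number field construction of the latter for the lower bound.

## 2 Describing inner approximations of the Pareto front

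Throughout, $k=d-1$, $0<\epsilon\le1$ and $e=(1,\dots,1)$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$ and, where it occurs, on $\eta$.

### 2.1 Selections and their quality

Let $Y_p=f(\mathcal X_C,b^p)$ and $U_p=Y_p+\mathbb R^d_\ge$. The set $Y_p\subset[0,1]^d$ is compact and $U_p$ is convex.

**Definition 2.1.** *A* selection *consists of finite, possibly empty sets $Z_p\subset U_p$, $p=1,\dots,q$. Its* size *is $\sum_p|Z_p|$. It* $\epsilon$-covers *a point $z$ if*

$$z+\epsilon e\in\bigcup_p\left(\operatorname{conv}Z_p+\mathbb R^d_\ge\right).$$

*We let $N_d(q,\epsilon)$ be the least $N$ such that every problem with at most $q$ patches has a selection of size at most $N$ that $\epsilon$-covers all Pareto points. We define $N_d^{\rm s}(q,\epsilon)$ in the same way for the supported Pareto points.*

These are the inner approximation and the epsilon indicator used by Lammel et al. (2023). Every point of $U_p$ can be replaced by a Pareto point of patch $p$ that is at least as good in each objective. Requiring selected points to be patch Pareto points therefore changes nothing.

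Any polytopes $Y_1,\dots,Y_q\subset[0,1]^d$ arise from a MOMIC problem. List the vertices of $Y_p$ as the columns of a matrix $A_p$, with repetitions so that all matrices have the same size. Take the standard simplex for $\mathcal X_C$, the unit vectors of $\mathbb R^q$ for $\mathcal X_I$, and $f_i(u,b)=\max_p\big((A_pu)_i+b_p-1\big)$.

### 2.2 Writing the front as a graph

Write $z\in\mathbb R^d$ as $z=(x,0)+ye$ with $x\in\mathbb R^k$ and $y\in\mathbb R$. Then $U_p$ is the epigraph of

$$h_p(x)=\min_{z\in Y_p}\max\{z_1-x_1,\dots,z_k-x_k,z_d\},$$

a convex 1-Lipschitz function on $\mathbb R^k$. The Pareto front lies on the graph of $h=\min_ph_p$ over $Q=[-1,1]^k$.

A nonempty selection defines a function $\hat h\ge h$ in the same way. It $\epsilon$-covers the Pareto point over $x$ exactly when $\hat h(x)\le h(x)+\epsilon$. If it contains the points of the graph of $h_p$ over a finite set $A$, then for every affine function $\ell$

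$$h_p\le\ell\ \text{ on }A\quad\Longrightarrow\quad\hat h\le\ell\ \text{ on }\operatorname{conv}A. \tag{2.1}$$

**Definition 2.2.** *Let $\mu\ge0$. The Pareto point over $x$ is* $\mu$-supported *if there is an affine function $\ell$ with $\ell(x)=h(x)$ and*

$$h(x')\ge\ell(x')-\mu|x'-x|^2\quad\text{for all }x'\in\mathbb R^k. \tag{2.2}$$

If the weights $\lambda_i$ sum to one, then $\lambda\cdot z=y+\sum_{i\le k}\lambda_ix_i$. Hence supported points are $0$-supported. If (2.2) holds and $h_p(x)=h(x)$, then $\ell\le h_p$ everywhere, because $h_p\ge h$ and $h_p$ is convex.

## 3 Selecting points across patches

Both upper bounds divide the front into two parts. Where a patch is sharply curved, it is approximated on its own, and convexity limits how often this can happen. The rest is approximated for all patches together, at a cost that does not depend on their number.

### 3.1 Covering a single patch

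Fix a patch and put $g=h_p$ and $F(x)=g(x)+|x|^2$. Define

$$\Delta(x,w)=F(x+w)+F(x-w)-2F(x),\qquad M(x)=\{w:\Delta(x,w)\le\epsilon\}.$$

We have $2|w|^2\le\Delta(x,w)\le2|w|+2|w|^2$. So $M(x)$ is a symmetric convex body lying between the balls of radii $\epsilon/4$ and $\sqrt\epsilon$. It is a version of the Macbeath region. We call $x+\frac1kM(x)$ the *region* of the patch at $x$.

With the convex conjugate $F^*$, let $G(x,\xi)=F(x)+F^*(\xi)-\xi\cdot x\ge0$. This vanishes for $\xi\in\partial F(x)$, and

$$G(x+w,\xi)+G(x-w,\xi)=2G(x,\xi)+\Delta(x,w). \tag{3.1}$$

**Lemma 3.1.** *(a) By selecting $2k$ points of the patch we can achieve $\hat h\le\ell+\epsilon$ on the region at $x$, for every affine $\ell\le g$ with $\ell(x)=g(x)$.*

*(b) If $x'\in x+\frac18M(x)$, then $M(x)\subset4M(x')$ and $M(x')\subset4M(x)$.*

*Proof.* (a) John's theorem gives a centred ellipsoid $E\subset M(x)\subset\sqrt kE$. Let $w_1,\dots,w_k$ be its semi-axes. The convex hull of the points $x\pm w_i$ contains $x+E/\sqrt k$, and hence the region. The two numbers $(g-\ell)(x\pm w_i)$ are nonnegative and their sum is at most $\Delta(x,w_i)\le\epsilon$. Now use (2.1).

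(b) Assume only that $x'\in x+\frac12M(x)$, and let $\xi\in\partial F(x)$. By (3.1), $G(\cdot,\xi)\le\epsilon$ on $x+M(x)$. For $w\in\frac12M(x)$, (3.1) at $x'$ then gives $\Delta(x',w)\le2\epsilon$, so $w/2\in M(x')$ by convexity. Thus $M(x)\subset4M(x')$. Under the stated assumption this implies $x\in x'+\frac12M(x')$, and we can exchange $x$ and $x'$. □

The next lemma is a form of the volume-sensitive bound of Arya et al. (2022, Theorem 4.2), and its proof uses their idea of passing to polar bodies.

**Lemma 3.2.** *Every set $X\subset Q$ has a finite subset $X_0$ whose regions cover $X$, such that the sets $x+\frac1{17k}M(x)$, $x\in X_0$, are disjoint and*

$$\sum_{x\in X_0}\frac1{\operatorname{vol}M(x)}\lesssim\epsilon^{-k}.$$

*Proof.* Let $c=1/(17k)$ and choose $X_0$ maximal with the disjointness property. For $x'\in X$ there is an $x\in X_0$ such that $x+cM(x)$ meets $x'+cM(x')$. Applying Lemma 3.1(b) to a common point gives $M(x')\subset16M(x)$. Hence $x'\in x+17cM(x)$, which is the region at $x$.

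Consider the $\epsilon$-subdifferential $K(x)=\{\xi:G(x,\xi)\le\epsilon\}$. Its support function is

$$w\mapsto\inf_{t>0}\frac{F(x+tw)-F(x)+\epsilon}{t}$$

(Hiriart-Urruty and Lemaréchal (1993), Theorem XI.2.1.1). Taking $t=1$ shows that all $K(x)$ with $x\in Q$ lie in a fixed ball.

Let $\xi_0\in\partial F(x)$ and let $w$ be a boundary point of $M(x)$. By (3.1), after changing the sign of $w$ if necessary, $G(x+w,\xi_0)\ge\epsilon/2$. Then $(G(x+tw,\xi_0)+\epsilon)/t\ge\epsilon/2$ for all $t>0$: for $t\le1$ this is clear, and for $t\ge1$ it follows from convexity. So $\xi\cdot w$ varies by at least $\epsilon/2$ on $K(x)$. This means that $K(x)-K(x)\supset\frac\epsilon2M(x)^\circ$, where $M(x)^\circ$ is the polar body.

By John's theorem, $K(x)$ contains a set $\xi(x)+\frac\epsilon{4k}M(x)^\circ$. Put $K'(x)=\xi(x)+\frac\epsilon{8k}M(x)^\circ$. We claim that these sets, for $x\in X_0$, have bounded overlap.

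Fix $\xi$ and let $S=\{x':G(x',\xi)\le3\epsilon\}$. If $\xi\in K'(x)$, then $x+M(x)\subset S$ by (3.1). Moreover, for $x'\in S$ and $\zeta\in\frac\epsilon{8k}M(x)^\circ$,

$$\zeta\cdot(x'-x)=G(x,\xi+\zeta)+G(x',\xi)-G(x,\xi)-G(x',\xi+\zeta)\le4\epsilon ,$$

so $S\subset x+32kM(x)$. Each of the disjoint sets $x+cM(x)$ with $\xi\in K'(x)$ therefore fills a fixed proportion of $S$. This proves the claim.

It follows that $\sum_{x\in X_0}\epsilon^k\operatorname{vol}M(x)^\circ\lesssim1$. Finally, $\operatorname{vol}M(x)\operatorname{vol}M(x)^\circ\gtrsim1$ by John's theorem. □

### 3.2 Sharing the smooth parts of the front

Let $\kappa\ge1$. We call $x$ *$\kappa$-smooth* for the patch if $\Delta(x,w)\le\epsilon+\kappa|w|^2$ for all $w$. To bound the remaining points we slide paraboloids onto the patch, as in the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré (1995)).

**Lemma 3.3.** *The points of $Q$ that are not $\kappa$-smooth for a patch can be covered by $\lesssim\kappa^{-1/2}\epsilon^{-k/2}$ of its regions.*

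*Proof.* Apply Lemma 3.2 to these points. Since $\operatorname{vol}M(x)\lesssim\epsilon^{k/2}$, this settles the case $\kappa<8$.

Otherwise put $\beta=\kappa/8\ge1$. Let $T$ be the closed set of points $x$ for which some $\xi_x$ satisfies

$$g(x+w)\le g(x)+\xi_x\cdot w+\beta|w|^2\quad\text{for all }w.$$

Necessarily $\xi_x=\nabla g(x)$. For $x,x'\in T$, the tangent plane at $x'$ lies below this paraboloid. Taking $w=(\xi_{x'}-\xi_x)/(2\beta)$ gives

$$g(x)-g(x')-\xi_{x'}\cdot(x-x')\ge|\xi_x-\xi_{x'}|^2/(4\beta).$$

Adding the same inequality with $x$ and $x'$ exchanged shows that the map $x\mapsto x-\xi_x/(2\beta)$ is 1-Lipschitz on $T$. This map moves points by at most $1/(2\beta)$. It is also onto $\mathbb R^k$, since it sends a maximizer of $g-\beta|\cdot-c|^2$ to $c$. Hence $\operatorname{vol}(T\cap2Q)\ge(4-1/\beta)^k$, and $\operatorname{vol}(2Q\setminus T)\lesssim1/\kappa$.

Suppose that $x+M(x)$ contains a point $x'\in T$. From $2F(x\pm w)\le F(x'\pm2w)+F(2x-x')$ we obtain

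$$\Delta(x,w)\le\tfrac12\Delta(x',2w)+\Delta(x,x'-x)\le4(\beta+1)|w|^2+\epsilon,$$

so $x$ is $\kappa$-smooth. Thus $x+M(x)\subset2Q\setminus T$ for all $x\in X_0$. By disjointness and the Cauchy–Schwarz inequality,

$$|X_0|^2\le\sum_{x\in X_0}\operatorname{vol}M(x)\ \sum_{x\in X_0}\frac1{\operatorname{vol}M(x)}\lesssim\kappa^{-1}\epsilon^{-k}.\qquad\square$$

The smooth parts of all patches can be handled at once by a variant of Dudley's argument.

**Lemma 3.4.** *Let $X$ be the set of $x\in Q$ that are $\kappa$-smooth for some patch $p$ with $h_p(x)=h(x)$. There is a selection of size $\lesssim(\kappa/\epsilon)^{k/2}$ with $\hat h\le h+(9k+4)\epsilon$ on $X$.*

*Proof.* For $x\in X$ choose such a patch $p(x)$, and an affine $\ell_x\le h_{p(x)}$ with $\ell_x(x)=h(x)$ and slope $\xi_x$. Smoothness gives

$$h(x')\le h_{p(x)}(x')\le\ell_x(x')+\epsilon+\kappa|x'-x|^2\quad\text{for all }x'. \tag{3.2}$$

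Put $r=\sqrt{\epsilon/\kappa}$. Divide $X$ into $\lesssim r^{-k}$ classes, in each of which the points $x-\xi_x/(4\kappa)\in2Q$ are at most $r$ apart.

Let $x,x'$ be in one class and put $t=|x-x'|$, $a=\ell_x(x')-h(x')$ and $a'=\ell_{x'}(x)-h(x)$. Then

$$a,a'\ge-\epsilon-\kappa t^2,\qquad a+a'=-(\xi_x-\xi_{x'})\cdot(x-x')\le4\kappa t(r-t).$$

These inequalities imply $t^2\le2rt+r^2$, so $t\le3r$. They also imply $a\le\epsilon+\kappa(4rt-3t^2)\le3\epsilon$.

Choose one $x$ in each class and select the points of patch $p(x)$ over $x\pm3\sqrt k\,r\,e_i$, where the $e_i$ are the unit vectors. By (2.1) and (3.2), $\hat h\le\ell_x+(9k+1)\epsilon$ within distance $3r$ of $x$. On the class of $x$ we have $\ell_x\le h+3\epsilon$. □

### 3.3 Counting incidences between points and hyperplanes

For supported points we need the following bound. For $k=2$ it is Theorem 1.1 of Cohen et al. (2025). From their proof we take the anisotropic cells, the Lipschitz function that counts them, and the comparison of incidences at two scales. The last technique goes back to Roth (1972) and Guth et al. (2019).

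**Proposition 3.5.** *Let $\eta>0$ and $0<\delta\le1$. Let $x_1,\dots,x_n\in[0,1]^k$ and let $H_i\ni x_i$ be hyperplanes with $\operatorname{dist}(x_j,H_i)>\delta$ for all $i\ne j$. Then $n\lesssim\delta^{-d/2-\eta}$.*

The points are $\delta$-separated, so $n\lesssim\delta^{-k}$. This settles $k=1$, and we assume $m=k-1\ge1$ for the rest of this subsection.

A *flag* $\omega=(u,v,\theta)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ stands for the point $(u,v)$ and the hyperplane through it with slope $\theta$. The point and the hyperplane have coordinates $\pi_1(\omega)=(u,v)$ and $\pi_2(\omega)=(\theta,v-\theta\cdot u)$. The height of the point of $\omega'$ above the hyperplane of $\omega$ is

$$L(\omega,\omega')=v'-v-\theta\cdot(u'-u).$$

**Lemma 3.6.** *Let $\nu$ be a probability measure on finitely many flags in $[0,1]^{2m+1}$, let $\nu_i$ be its image under $\pi_i$, and put $\Lambda(\lambda)=\iint\exp(i\lambda L)\,d\nu\,d\nu$. If $W\ge1$ and every cube of side $1/W$ has $\nu_i$-mass at most $\alpha_i$ for $i=1,2$, then*

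$$\int_{W\le|\lambda|\le2W}|\Lambda(\lambda)|\,d\lambda\lesssim W^{d/2}\sqrt{\alpha_1\alpha_2}.$$

*Proof.* Let $\phi$ be an even Schwartz function on $\mathbb R^k$ whose Fourier transform equals one on a sufficiently large fixed ball, and put $\phi_W=W^k\phi(W\cdot)$. The function $\nu_i*|\phi_W|$ is $\lesssim W^k\alpha_i$ and has integral $\lesssim1$. Write $\hat\nu_1(\zeta)=\int\exp(i\zeta\cdot x)\,d\nu_1$. Applying Plancherel's theorem to a modulation of $\nu_1$ convolved with $\phi_W$ gives

$$\int_C|\hat\nu_1|^2\lesssim W^k\alpha_1\quad\text{for every cube }C\text{ of side }W. \tag{3.3}$$

Choose $\chi$, supported on $W\le|\lambda|\le2W$, with $|\chi|\le1$ and $\chi\Lambda=|\Lambda|$ there. Fix a Schwartz function $\psi$ on $\mathbb R^m$ with compactly supported Fourier transform and $|\psi|\ge1$ on $[0,1]^m$. Put

$$\Gamma(\theta,c)=\psi(\theta)\int\chi(\lambda)\,\hat\nu_1(-\lambda\theta,\lambda)\exp(-i\lambda c)\,d\lambda .$$

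The integral to be estimated is at most $\int|\Gamma|\,d\nu_2$.

The frequencies of $\Gamma$ are $O(W)$, so $\Gamma=\Gamma*\phi_W$ and $|\Gamma|^2\lesssim|\Gamma|^2*|\phi_W|$. Hence $\int|\Gamma|^2d\nu_2\lesssim W^k\alpha_2\|\Gamma\|_2^2$. Plancherel's theorem in $c$, the substitution $\zeta=(-\lambda\theta,\lambda)$ and (3.3) give

$$\|\Gamma\|_2^2\lesssim W^{-m}\int(1+|\zeta|/W)^{-k-1}|\hat\nu_1(\zeta)|^2d\zeta\lesssim W\alpha_1 .$$

The claim follows from the Cauchy–Schwarz inequality, as $k+1=d$. □

*Proof of Proposition 3.5.* After keeping at least $n/k$ of the pairs and permuting coordinates, we may assume that the last coordinate of each normal is largest in absolute value. The pairs are then flags in $[-1,1]^{2m+1}$, with $|L(\omega,\omega')|>\delta$ for $\omega\ne\omega'$.

Put $s=d/2$. If the proposition is false, then for some $\eta\in(0,1)$ and a sequence $\delta\to0$ there are such sets $X$ of flags with $|X|\ge\delta^{-s-4\eta}$. We write $A\lessapprox B$ for $A\le\delta^{-o(1)}B$ along this sequence.

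*Step 1: cells.* For $a=(a_1,a_2)$ put $\|a\|=|a_1|+|a_2|$, and let $\mathcal T=\{a\ge0:\|a\|\le1\}$. For $a\in\mathcal T$ we partition the space of flags into *$a$-cells*. A cell is given by requiring that

- $u$ lies in a grid cube of side $\delta^{a_1}$, with corner $u_0$;
- $\theta$ lies in a grid cube of side $\delta^{a_2}$, with corner $\theta_0$;
- $v-\theta_0\cdot u$ lies in a grid interval of length $\delta^{\|a\|}$, with left end $v_0$.

The map

$$(u,v,\theta)\mapsto\left(\frac{u-u_0}{\delta^{a_1}},\ \frac{v-\theta_0\cdot u-v_0}{\delta^{\|a\|}},\ \frac{\theta-\theta_0}{\delta^{a_2}}\right) \tag{3.4}$$

sends the cell to the unit cube and divides $L$ by $\delta^{\|a\|}$. In particular, a cell with $\|a\|=1$ contains $O(1)$ flags of $X$.

Let $a\le a'$. If an $a$-cell and an $a'$-cell meet, then $(\theta_0-\theta_0')\cdot u$ varies by $O(\delta^{\|a\|})$ on each of them. So an $a'$-cell meets $O(1)$ $a$-cells, and an $a$-cell meets $O(\delta^{-k\|a'-a\|})$ $a'$-cells. Passing through the componentwise minimum extends the second bound to all $a,a'\in\mathcal T$.

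*Step 2: a limit function.* Choose sets $\mathcal T_\delta\subset\mathcal T$ of at most $\log\log(1/\delta)$ points that become dense as $\delta\to0$. For each flag and each $a\in\mathcal T_\delta$, record the number of flags of $X$ in its $a$-cell, rounded down to a power of two. There are $\delta^{-o(1)}$ possible records. Replace $X$ by the largest subset with a common record.

Let $n(a)$ be the number of $a$-cells meeting the new $X$. Every $a$-cell contains $\lessapprox|X|/n(a)$ of its flags. This holds by construction for $a\in\mathcal T_\delta$, and then by Step 1 uniformly for $a\in\mathcal T$.

By Step 1 and the Arzelà–Ascoli argument, $\log n(a)/\log(1/\delta)$ converges uniformly along a subsequence to a Lipschitz function $\Phi$ with $\Phi(0)=0$. On $\|a\|=1$ it equals a constant $\gamma\ge s+4\eta$, and $|X|=\delta^{-\gamma+o(1)}$.

*Step 3: an inequality for $\Phi$.* Fix $a\in\mathcal T$ with $R=1-\|a\|>0$. Define

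$$\Phi_1(r)=\Phi(a+(r,0))-\Phi(a),\qquad\Phi_2(r)=\Phi(a+(0,r))-\Phi(a),$$

$$\Phi_{12}(r)=\Phi(a+(r,r))-\Phi(a),\qquad E(r)=\tfrac12\big(\Phi_1(r)+\Phi_2(r)\big)-sr .$$

We claim that for $0<t\le R/2$

$$\Phi_1(t)+\Phi_2(t)-\Phi_{12}(t)\ \ge\ \min_{0\le r\le R}\big(E(r)+\max\{t-r,0\}\big). \tag{3.5}$$

Call the $(a+(t,0))$-cells *point cells* and the $(a+(0,t))$-cells *hyperplane cells*. The $a$-cells with at least $|X|/(2n(a))$ flags hold at least half of $X$, so there are $\gtrapprox n(a)$ of them. By Step 1 and averaging, one of them, $B$, is such that $X\cap B$ meets only $n_1\lessapprox\delta^{-\Phi_1(t)}$ point cells and $n_2\lessapprox\delta^{-\Phi_2(t)}$ hyperplane cells.

Rescale $B$ by (3.4) and let $\nu$ be the uniform probability measure on the image of $X\cap B$. Every $a'$-cell has $\nu$-mass $\lessapprox\delta^{\Phi(a')-\Phi(a)}$. Within the unit cube, the preimage under $\pi_1$ of a cube of side $\delta^r$ meets $O(1)$ rescaled $(a+(r,0))$-cells. The same holds for $\pi_2$ and the $(a+(0,r))$-cells. Lemma 3.6 therefore gives

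$$\int_{W\le|\lambda|\le2W}|\Lambda|\ \lessapprox\ \begin{cases}\delta^{E(r)}&\text{if }W=\delta^{-r},\ 0\le r\le R,\\ (W\delta^R)^s\,\delta^{E(R)}&\text{if }W\ge\delta^{-R}.\end{cases} \tag{3.6}$$

Put $\tau=\delta^t$. Discard the point cells of mass below $1/(4n_1)$ and the hyperplane cells of mass below $1/(4n_2)$. At least half of the mass remains. The intersection of a point cell and a hyperplane cell meets $O(1/\tau)$ of the $(a+(t,t))$-cells, so it has mass $\lessapprox\delta^{\Phi_{12}(t)}/\tau$. Hence there are $\gtrapprox\tau\delta^{-\Phi_{12}(t)}$ pairs of a remaining hyperplane cell and a remaining point cell that share a flag.

For $\omega$ in the first cell of such a pair and $\omega'$ in the second, we have $|L(\omega,\omega')|\le C\tau$ with a constant $C\ge1$. Indeed, $L$ is a Lipschitz function of $\pi_2(\omega)$ and $\pi_1(\omega')$, and it vanishes when both flags equal the shared one.

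Fix a smooth even $\varphi\ge0$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Let $J(\rho)=\rho^{-1}\iint\varphi(L/\rho)\,d\nu\,d\nu$. Each of the pairs above has product mass at least $1/(16n_1n_2)$, so

$$J(2C\tau)\gtrapprox\delta^{\Phi_1(t)+\Phi_2(t)-\Phi_{12}(t)}. \tag{3.7}$$

Only pairs of equal flags contribute to $J(\delta^R)$. Thus $J(\delta^R)=\delta^{-R}/|X\cap B|\lessapprox\delta^{E(R)}$, because $E(R)=\gamma-\Phi(a)-sR$ and $s\ge1$. Finally,

$$J(2C\tau)-J(\delta^R)=\frac1{2\pi}\int\big(\hat\varphi(2C\tau\lambda)-\hat\varphi(\delta^R\lambda)\big)\Lambda(\lambda)\,d\lambda .$$

The bracket is $\lesssim\min\{\tau|\lambda|,\,1,\,(\delta^R|\lambda|)^{-s-1}\}$ in absolute value. The range $|\lambda|\le1$ contributes $O(\tau)$, which corresponds to $r=0$ in (3.5). Summing (3.6) over dyadic $W$ and comparing with (3.7) proves (3.5).

*Step 4: choosing $a$.* Let $a^0$ minimize $\Phi(a)-(s+3\eta)\|a\|$ over $\mathcal T$. This function vanishes at $0$ and is positive on $\|a\|=1$, so $R_0=1-\|a^0\|>0$. By minimality,

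$$\Psi(a):=\Phi(a)-\Phi(a^0)-(s+\eta)(\|a\|-\|a^0\|)\ \ge\ 2\eta(\|a\|-\|a^0\|). \tag{3.8}$$

Put $c=\eta R_0/4$. Let $\mathcal G$ be the closed set of $a\in\mathcal T$ with $a\ge a^0$, $\Psi(a)\le c$ and $\Psi(a+(t,t))\ge\Psi(a)$ for all $t\in[0,(1-\|a\|)/2]$.

For small $w>0$, follow the segment from $a^0+(w,0)$ in direction $(1,1)$ up to $\|a\|=1$. Along it, $\Psi$ starts below $c/2$ and ends above $c$. For each value in $[c/2,c]$, the last point at which $\Psi$ takes that value belongs to $\mathcal G$. Since $\Psi$ is Lipschitz, $\mathcal G$ meets the segment in a set of positive length. So $\mathcal G$ has positive area. By Rademacher's theorem it contains an interior point $a$ of $\mathcal T$ at which $\Phi$ is differentiable.

We apply Step 3 at this point. By (3.8), $R\ge\frac78R_0$, and for $r\ge R/2$

$$E(r)-\eta r=\tfrac12\big(\Psi(a+(r,0))+\Psi(a+(0,r))\big)-\Psi(a)\ge2\eta r-c>0 .$$

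The minimum $E_0\le0$ of $E(r)-\eta r$ on $[0,R]$ is therefore attained in $[0,R/2)$. Since $\eta<1$, (3.5) yields

$$\Phi_1(t)+\Phi_2(t)-\Phi_{12}(t)\ge E_0+\eta t\qquad\text{for }0<t\le R/2. \tag{3.9}$$

If $E_0=0$, this is impossible, because differentiability makes the left side $o(t)$ as $t\to0$. If $E_0<0$, let $t>0$ attain the minimum. Then $\Phi_1(t)+\Phi_2(t)=2E_0+2(s+\eta)t$, while $\Phi_{12}(t)\ge2(s+\eta)t$ because $a\in\mathcal G$. The left side of (3.9) is then at most $2E_0<E_0$, again a contradiction. □

### 3.4 Covering by regions of different patches

**Lemma 3.7.** *Let $\eta>0$ and $0<V\le1$. To every point $x$ of a set $X\subset[0,1]^k$ assign a symmetric convex body $M_x$ that lies in the unit ball and has volume at least $V$. Then $X$ is covered by $\lesssim V^{-d/2-\eta}$ of the sets $x+M_x$.*

*Proof.* For $k=1$, take a maximal $V/2$-separated subset of $X$. Now let $k\ge2$.

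We first show that if every point of a set in the unit cube is assigned a hyperplane through it, then the $\delta$-neighbourhoods of $\lesssim\delta^{-d/2-\eta}$ of these hyperplanes cover the set, for $0<\delta\le1$. It suffices to cover a maximal $\delta/2$-separated subset, which has $O(\delta^{-k})$ points, by $\delta/2$-neighbourhoods.

Suppose that $n$ of its points are still uncovered. Join two of them if one is within $\delta/2$ of the hyperplane of the other. By Proposition 3.5, independent sets in this graph have size at most $A\lesssim\delta^{-d/2-\eta/2}$. By Turán's theorem there are at least $\frac n2(\frac nA-1)$ edges. So one hyperplane covers at least $n/(2A)$ of the points, counting its own. Repeating this $O(A\log(2/\delta))$ times covers them all.

Now let $\rho_1\le\dots\le\rho_k\le1$ be the semi-axis lengths of the John ellipsoid of $M_x$, and let $n_x$ be the direction of the shortest axis. Then $\rho_1\rho_2\gtrsim V$ and

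$$M_x\supset\{w:|w|\le\rho_2/2,\ |w\cdot n_x|\le\rho_1/2\}.$$

Rounding $\rho_1$ and $\rho_2$ down to powers of two divides $X$ into $O(\log^2(2/V))$ classes. For each class, cut the unit cube into $O(\rho_2^{-k})$ cubes of diameter at most $\rho_2/2$. Rescale each of them to the unit cube and apply the first part with $\delta=\rho_1/\rho_2$. The class is covered by

$$\lesssim\rho_2^{-k}(\rho_2/\rho_1)^{d/2+\eta}\le(\rho_1\rho_2)^{-d/2-\eta}\lesssim V^{-d/2-\eta}$$

of the sets $x+M_x$. Using $\eta/2$ in place of $\eta$ absorbs the number of classes. □

## 4 Upper bounds on the number of points

**Theorem 4.1.** *For all $d\ge2$, $q\ge1$ and $0<\epsilon\le1$,*

$$N_d(q,\epsilon)\lesssim q^{1-1/d}\,\epsilon^{-(d-1)/2}.$$

*Proof.* For every patch take the regions of Lemma 3.3 and select their points as in Lemma 3.1(a). Then $\hat h\le h_p+\epsilon$ at all points of $Q$ that are not $\kappa$-smooth for patch $p$. Adding the selection of Lemma 3.4 gives $\hat h\le h+(9k+4)\epsilon$ on all of $Q$. The size is

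$$\lesssim\big(q\kappa^{-1/2}+\kappa^{k/2}\big)\epsilon^{-k/2}.$$

Choose $\kappa=q^{2/d}$ and replace $\epsilon$ by $\epsilon/(9k+4)$. □

The bound can be reached by deleting points from an existing approximation, such as the output of the algorithm of Lammel et al. (2023).

**Corollary 4.2.** *Every selection of patch Pareto points that $\epsilon$-covers the front contains one of size $\lesssim q^{1-1/d}\epsilon^{-(d-1)/2}$ that $2\epsilon$-covers it.*

*Proof.* Apply Theorem 4.1 to the nonempty polytopes $\operatorname{conv}Z_p$. Each selected point can be taken in one of these polytopes. By Carathéodory's theorem it can then be replaced by at most $d+1$ points of $Z_p$. □

**Theorem 4.3.** *Let $\eta>0$ and $\mu\ge0$. Every problem with $q$ patches has a selection of size*

$$\lesssim q^{\frac d{d+2}+\eta}\left(\frac{1+\mu}{\epsilon}\right)^{(d-1)/2}$$

*that $\epsilon$-covers all $\mu$-supported Pareto points. In particular, $N^{\rm s}_d(q,\epsilon)\lesssim q^{\frac d{d+2}+\eta}\epsilon^{-(d-1)/2}$.*

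*Proof.* Assign to each $\mu$-supported point $x$ a patch with $h_p(x)=h(x)$, and form $M(x)$ for that patch. Put $V=q^{-2/(d+2)}$.

Consider first the points with $\operatorname{vol}M(x)\le V\epsilon^{k/2}$. By Lemma 3.2, those assigned to patch $p$ are covered by $\lesssim V\epsilon^{-k/2}$ of its regions. Lemma 3.1(a) gives $\hat h\le h_p+\epsilon=h+\epsilon$ at these points.

For the other points, cover $Q$ by $\lesssim\epsilon^{-k/2}$ cubes of side $\sqrt\epsilon$. Rescale each cube and apply Lemma 3.7 to the bodies $M(x)/(k\sqrt\epsilon)$, for all patches together. This covers the points by $\lesssim V^{-d/2-\eta}\epsilon^{-k/2}$ regions, each centred at a $\mu$-supported point. On such a region, with $\ell$ from (2.2), Lemma 3.1(a) gives $\hat h\le\ell+\epsilon\le h+(1+\mu)\epsilon$.

The total size is $\lesssim(qV+V^{-d/2-\eta})\epsilon^{-k/2}\lesssim q^{d/(d+2)+\eta}\epsilon^{-k/2}$. Replace $\epsilon$ by $\epsilon/(1+\mu)$. □

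## 5 Worst-case examples

Our examples are polytopes with vertices on a common paraboloid. The vertices of each patch lie along widely spaced parallel ridges, which pass close to the vertices of other patches without covering them.

### 5.1 Constructing the ridges

The construction builds on the parabola identity of Hunter et al. (2026) and on the use of traces in totally real fields by Pohoata (2026). We need many marked points on each hyperplane, spread over an arbitrarily large ball. To obtain them we omit one embedding from the trace and leave it unrestricted, as in the model sets of Meyer (1972).

**Lemma 5.1.** *For $\eta>0$ there is an $R_1\ge1$ with the following property. For every $0<\alpha\le1$ there is a family of hyperplanes in $\mathbb R^k$, each carrying marked points, such that*

1. *the hyperplanes have $\lesssim\alpha^{-(d-2)/2}$ different directions;*
2. *each marked point has distance at least $\alpha$ from all other hyperplanes, and at least $1$ from the other marked points of its own hyperplane;*
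3. *for $R\ge R_1$, the ball of radius $R$ around $0$ contains $\gtrsim R^k\alpha^{-d/2+\eta}$ marked points.*

*For $d=2$ this also holds with $\eta=0$.*

*Proof.* For $d=2$ hyperplanes are points, and we take $\alpha\mathbb Z$. Now let $m=d-2\ge1$.

Fix a totally real number field $K\subset\mathbb R$ of degree $D+1$ with $D\ge1/\eta$, for instance $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O$ be its ring of integers. For $a\in\mathcal O$, let $a^*\in\mathbb R^D$ list the images of $a$ under the other $D$ embeddings. The norm of a nonzero $a\in\mathcal O$ is a nonzero integer, so

$$|a|\ge\|a^*\|_\infty^{-D}. \tag{5.1}$$

The vectors $(a,a^*)$ form a lattice in $\mathbb R^{D+1}$. Choose $\rho\ge1$ so that a fundamental cell lies in the ball of radius $\rho/2$. In any convex body containing the ball of radius $\rho$ around $0$, the number of lattice points is then comparable to the volume.

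Put $T=\alpha^{-1/(2D)}$ and define

$$\begin{aligned}
\Xi&=\{a\in\mathcal O:\ |a|\le\rho,\ \|a^*\|_\infty\le\rho T\},\\
\mathcal S&=\{a\in\mathcal O:\ \|a^*\|_\infty\le\rho\},\\
\mathcal A&=\{a\in\mathcal O:\ \|a^*\|_\infty\le\rho T^2,\ |a_1^*+\dots+a_D^*|\le\rho D\}.
\end{aligned}$$

The size of $\Xi$ is comparable to $T^D=\alpha^{-1/2}$. For $R\ge\rho$, the interval $[-R,R]$ contains $\gtrsim R$ elements of $\mathcal S$ and $\gtrsim RT^{2D-2}=R\alpha^{-1+1/D}$ elements of $\mathcal A$.

Let $N$ be a large integer depending only on $K$ and $m$. For $\xi\in(N\Xi)^m$ and $a\in\mathcal A$ take the hyperplane

$$H_{\xi,a}=\{(u,v)\in\mathbb R^m\times\mathbb R:\ v=2\xi\cdot u-\xi\cdot\xi+a\},$$

and mark its points with $u=\xi+\sigma$, $\sigma\in\mathcal S^m$. With $w=\xi-\xi'$, the height of such a point above another hyperplane $H_{\xi',a'}$ is

$$L=w\cdot w+2w\cdot\sigma+a-a'\in\mathcal O .$$

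We claim that $L\ne0$. If $w=0$, then $L=a-a'\ne0$. If $w\ne0$, then (5.1), applied to a nonzero coordinate of $w/N$, shows that the vector $w^*\in\mathbb R^{mD}$ has length at least $N(2\rho)^{-1/D}$. For large $N$ it follows that

$$L_1^*+\dots+L_D^*\ge|w^*|^2-2\rho\sqrt{mD}\,|w^*|-2\rho D>0,$$

which proves the claim.

Since $\|L^*\|_\infty\lesssim T^2$, (5.1) gives $|L|\gtrsim\alpha$. The slopes $2\xi$ are bounded, so the Euclidean distance is also $\gtrsim\alpha$. By (5.1), distinct elements of $\mathcal S$ differ by $\gtrsim1$. A dilation by a constant factor now gives property 2. Properties 1 and 3 follow from the counts above. □

### 5.2 Turning the ridges into patches

**Theorem 5.2.** *Let $\eta>0$ and $1\le q\le\epsilon^{-(d+2)/4}$. Then*

$$N_d(q,\epsilon)\ \ge\ N_d^{\rm s}(q,\epsilon)\ \gtrsim\ q^{\frac d{d+2}-\eta}\,\epsilon^{-(d-1)/2}.$$

*For $d=2$ this also holds with $\eta=0$.*

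*Proof.* Put $r=2\sqrt\epsilon$, $c_0=1/(4d^2)$ and $R=c_0/r$. Take the family of Lemma 5.1 for some $\alpha$ with $1/R\le\alpha\le1/R_1$, to be chosen below.

Parallel hyperplanes of the family are at least $\alpha$ apart. Number those of each direction consecutively and group them by their number modulo $\lceil3\alpha^{-2}\rceil$. This gives $\lesssim\alpha^{-(d+2)/2}$ groups, each consisting of parallel hyperplanes at least $3/\alpha$ apart. Let $P_p$ be the set of marked points of group $p$ in the ball of radius $R$, and omit groups for which it is empty. Each $P_p$ is 1-separated.

For every marked point $x$ and every $p$ there is a $\zeta$ with $|\zeta|\le1/\alpha$ and

$$|x'-x|^2-\zeta\cdot(x'-x)\ge1\qquad\text{for all }x'\in P_p\setminus\{x\}. \tag{5.2}$$

If $x\in P_p$, or if all hyperplanes of the group have distance at least $1$ from $x$, take $\zeta=0$. Otherwise one of them passes $x$ at a distance in $[\alpha,1)$. Let $n$ be its unit normal pointing towards $x$, and take $\zeta=n/\alpha$. For $x'\in P_p$, the number $t=n\cdot(x'-x)$ satisfies $t\le-\alpha$ or $t\ge2/\alpha$. In both cases $t(t-1/\alpha)\ge1$, which gives (5.2).

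Lift each $x\in\bigcup_pP_p$ to

$$z(x)=(rx,0)+\Big(\frac12+r^2|x|^2-\frac rd\sum_{i\le k}x_i\Big)e\in[0,1]^d,$$

and let $Y_p$ be the convex hull of the lifts of $P_p$. By Section 2.1 this defines a MOMIC problem.

Given such a point $x$ and a vector $\zeta$ with $|\zeta|\le1/\alpha$, define weights by $\lambda_i=1/d-2rx_i-r\zeta_i$ for $i\le k$ and $\lambda_d=1-\sum_{i\le k}\lambda_i$. They are positive because $|2rx+r\zeta|\le3c_0$. The function $S_{x,\zeta}(z)=\lambda\cdot(z-z(x))$ satisfies

$$S_{x,\zeta}(z(x'))=4\epsilon\big(|x'-x|^2-\zeta\cdot(x'-x)\big),\qquad S_{x,\zeta}(z(x)+\epsilon e)=\epsilon .$$

Taking $\zeta=0$ shows that every $z(x)$ is a supported Pareto point.

Now let a selection $\epsilon$-cover all these points, and let $x\in P_p$. For $p'\ne p$, (5.2) provides a $\zeta$ with $S_{x,\zeta}\ge4\epsilon$ on $U_{p'}$. So patch $p'$ cannot cover $z(x)$. Hence $z(x)+\epsilon e\in\operatorname{conv}Z_p+\mathbb R^d_\ge$, and some $z\in Z_p$ has $S_{x,0}(z)\le\epsilon$.

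No $z$ can serve two different points $x,x''\in P_p$ in this way. Indeed, $P_p$ is 1-separated, so $S_{x,0}+S_{x'',0}\ge4\epsilon$ at all its lifts, and hence on $U_p$. The size of the selection is therefore at least

$$\sum_p|P_p|\gtrsim\epsilon^{-k/2}\alpha^{-d/2+\eta}.$$

Choose $\alpha=C\,q^{-2/(d+2)}$ with a large constant $C$. Then there are at most $q$ groups, and $\alpha\ge C\sqrt\epsilon\ge1/R$. If $\alpha\le1/R_1$, the theorem follows. Otherwise $q$ is bounded by a constant. In that case the same lifting, with $\zeta=0$ and a single patch formed by the points of $\mathbb Z^k$ in the ball of radius $R$, requires $\gtrsim\epsilon^{-k/2}$ points. □

**Corollary 5.3.** *For all $q\ge1$ and $0<\epsilon\le1$, $N_2(q,\epsilon)$ is within a constant factor of $\min\{\sqrt{q/\epsilon},\,1/\epsilon\}$.*

*Proof.* For $q\le1/\epsilon$, combine Theorems 4.1 and 5.2. For larger $q$, the lower bound follows from monotonicity in $q$. The upper bound follows by selecting the points of the graph of $h$ over a grid of width $\epsilon/2$. □

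## 6 Conclusion

We showed that the number of solutions needed to represent a MOMIC Pareto front grows sublinearly with the number of patches. For $q\le\epsilon^{-(d+2)/4}$, the worst-case size is $\epsilon^{-(d-1)/2}$ times a factor in $q$ with the following exponents, up to an arbitrarily small loss when $d\ge3$.

| Objectives | Supported points | Whole front |
|---|---|---|
| $2$ | $1/2$ | $1/2$ |
| $3$ | $3/5$ | between $3/5$ and $2/3$ |
| $d$ | $d/(d+2)$ | between $d/(d+2)$ and $1-1/d$ |

In this range, treating the patches together improves the worst case by a factor of order at least $q^{1/d}$ and at most $q^{2/(d+2)+\eta}$. The lower bound applies to every algorithm that returns patchwise convex hulls, however it detects dominated parts.

We have not determined the exponent for the whole front when $d\ge3$. Without condition (2.2), a selected region can pass high above the Pareto points of another patch, so covering their $x$-coordinates as in Lemma 3.7 no longer suffices.

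## References

Alshahrani, M. (2026). Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324.

Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4). arXiv:1910.14459.

Bronshteyn, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

Cabrera-Guerrero, G., Ehrgott, M., Mason, A. J., and Raith, A. (2021). Bi-objective optimisation over a set of convex sub-problems. *Annals of Operations Research*.

Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. American Mathematical Society.

Cohen, A., Pohoata, C., and Zakharov, D. (2025). Lower bounds for incidences. *Inventiones Mathematicae*. arXiv:2409.07658.

Collicott, C., Bonacker, E., Lammel, I., Teichert, K., Walzcak, M., and Süss, P. (2021). Interactive navigation of multiple convex patches. *Journal of Multi-Criteria Decision Analysis*, 28(5-6):311–321.

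Diakonikolas, I. and Yannakakis, M. (2008). Succinct approximate convex Pareto curves. In *Proceedings of SODA 2008*, pages 74–83.

Diessel, E. (2022). An adaptive patch approximation algorithm for bicriteria convex mixed-integer problems. *Optimization*, 71(15):4321–4366.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Eichfelder, G. and Warnow, L. (2021). A hybrid patch decomposition approach to compute an enclosure for multi-objective mixed-integer convex optimization problems. Preprint, Optimization Online.

Guth, L., Solomon, N., and Wang, H. (2019). Incidence estimates for well spaced tubes. *Geometric and Functional Analysis*, 29:1844–1863.

Hiriart-Urruty, J.-B. and Lemaréchal, C. (1993). *Convex Analysis and Minimization Algorithms II*. Springer.

Hunter, Z., Pohoata, C., Verstraëte, J., and Zhang, S. (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

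Lammel, I., Küfer, K.-H., and Süss, P. (2023). An approximation algorithm for multi-objective mixed-integer convex optimization. Preprint, Fraunhofer ITWM.

Meyer, Y. (1972). *Algebraic Numbers and Harmonic Analysis*. North-Holland.

Papadimitriou, C. H. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS 2000*, pages 86–92.

Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.

Roth, K. F. (1972). On a problem of Heilbronn, II. *Proceedings of the London Mathematical Society*, 25:193–212.
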